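\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Sph}{\mathbb S}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\rad}{rad}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\oc}[2]{\left]#1,#2\right]}
\newcommand{\co}[2]{\left[#1,#2\right[}
\newcommand{\oo}[2]{\left]#1,#2\right[}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title[The set of minimizers and the speed of proximal point algorithms]
{The set of minimizers and the best possible speed of proximal point algorithms in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

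\begin{document}

\begin{abstract}
In an admissible complete $\CAT(1)$ space, every closed convex set of circumradius $r<\pi/2$ is the set of minimizers of a Lipschitz convex function which grows at least like the distance to the power $\pi^2/(\pi^2-4r^2)$. In Hilbert spheres this exponent is optimal for every set with empty interior, and for a general set the critical exponent is given by the same formula applied to its thin slices. We deduce the best possible rates of the relaxed proximal point algorithm. They change from superlinear to sublinear at $r=\pi/\sqrt8$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In this paper we ask how fast a proximal point algorithm in an admissible complete $\CAT(1)$ space can approach the set of minimizers of a real-valued convex function, when this set is prescribed and the function may be chosen freely. We show that positive curvature imposes a limit on the speed, and we compute this limit from the size of the set.

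The proximal point algorithm goes back to Martinet~\cite{Mar} and Rockafellar~\cite{Roc}. Its speed is governed by the growth of the function. Given $q\geq1$, we say that a function $f$ on a metric space $X$ \emph{has growth exponent $q$} if $C=\Argmin_X f$ is nonempty and there is $c>0$ such that
\begin{align}\label{eq:growth}
 f(x)-\min f\geq c\,d_C(x)^q
\end{align}
for all $x\in X$, where $d_C$ is the distance to $C$. In Hilbert spaces, the cases $q=1$, $1<q<2$, $q=2$, and $q>2$ lead to finite termination and to superlinear, linear, and polynomial rates, respectively; see Luque~\cite{Luq} and Ferris~\cite{Fer}.

Ba\v{c}\'ak~\cite{Bac} carried the algorithm over to Hadamard spaces, and Bento and Cruz Neto~\cite{BC} proved finite termination for $q=1$ in Hadamard manifolds. In all these spaces our question has a trivial answer. Whatever the closed convex set $C$ is, the function $d_C$ is convex, and the algorithm with constant steps applied to it reaches $C$ in finitely many steps.

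A $\CAT(1)$ space is called admissible if all its distances are less than $\pi/2$. For a proper lower semicontinuous convex function $f$ on a complete space $X$ of this kind, Kimura and Kohsaka~\cite{KK1} introduced the resolvent
\begin{align}\label{eq:res}
 R_fx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align}
The associated algorithm was studied in~\cite{EN,KK2}. In~\cite{KK3}, Kimura and Kohsaka treated an anchored variant and the relaxed variant
\begin{align}\label{eq:Mann}
 x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)R_{\lambda_nf}x_n\quad(n=1,2,\dots).
\end{align}

\begin{theorem}[{\cite[Theorem~4.1]{KK3}}]\label{thm:KK}
Let $X$ and $f$ be as above and suppose that $\Argmin_Xf$ is nonempty. If $\alpha_n\geq0$, $\sup_n\alpha_n<1$, $\lambda_n>0$, and $\sum_n(1-\alpha_n)\lambda_n=\infty$, then every sequence satisfying~\eqref{eq:Mann} is $\Delta$-convergent to a minimizer of $f$.
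\end{theorem}

This theorem gives no rate, and the device available in Hadamard spaces breaks down: on a sphere, no positive power of the distance to a nondegenerate segment is convex. A substitute was found by Kendall~\cite{Ken}. On the square of a ball with center $o$ and radius less than $\pi/2$, a sufficiently high power of
\begin{align*}
 (x,y)\mapsto\frac{1-\cos d(x,y)}{\cos d(x,o)\cos d(y,o)-h^2}
\end{align*}
is convex for small $h>0$. Yokota~\cite{Yok} extended this to $\CAT(1)$ spaces. Minimizing over $y\in C$ yields a convex function on the ball with a prescribed set of minimizers and a large growth exponent. Quotients and cosine weights of a similar kind occur in the work of J\"ager and Kaul~\cite{JK} on harmonic maps, and in that of Picard~\cite{Pic} on $p$-convexity, where exponents close to $1$ are reached on small Riemannian balls. We know of no earlier result showing that the set of minimizers restricts the growth exponent.

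Our answer is expressed through the function
\begin{align}\label{eq:p}
 p(r)=\frac{\pi^2}{\pi^2-4r^2}\quad\Bigl(0\leq r<\frac\pi2\Bigr).
\end{align}
There are four main results.
\begin{itemize}
\item In any admissible complete $\CAT(1)$ space, a closed convex set of circumradius $r<\pi/2$ is the set of minimizers of a Lipschitz convex function with growth exponent $p(r)$ (Theorem~\ref{thm:exist}).
\item In a Hilbert sphere, a continuous convex function which is constant on a convex set of circumradius $r$ is flat of order $p(r)$ at its relative interior points (Theorem~\ref{thm:flat}).
\item For a closed convex set $C$ in a Hilbert sphere, the infimum of the possible growth exponents is $p(\rho(C))$, where $\rho(C)$ is the limiting circumradius of the largest thin slices of $C$. In finite dimensions, $\rho(C)$ is the largest circumradius of an exposed face (Theorem~\ref{thm:exact}).
\item For sets of minimizers of lower dimension, the best possible rate of~\eqref{eq:Mann} is determined up to constants (Theorem~\ref{thm:rate}).
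\end{itemize}
For instance, if the minimizers form a segment of length $l$ in $\Sph^2$, then the best order of convergence of the proximal point algorithm is exactly $\pi^2/l^2-1$. In $\Sph^6$ there is a simplex for which no continuous convex function gives linear convergence from all nearby initial points.

Section~\ref{sec:pre} collects notation and comparison estimates, and Section~\ref{sec:lem} contains four lemmas on convex functions. We carry out the construction in Section~\ref{sec:exist}, prove its optimality in Section~\ref{sec:opt}, and apply both to~\eqref{eq:Mann} in Section~\ref{sec:rate}. Section~\ref{sec:kappa} deals with an arbitrary positive curvature bound.

\section{Preliminaries}\label{sec:pre}

We refer to~\cite{BH} for $\CAT(\kappa)$ spaces. Geodesics have unit speed, $B(o,r)$ is an open ball, and $\alpha x\oplus(1-\alpha)y$ is the point of the segment $[x,y]$ at distance $(1-\alpha)d(x,y)$ from $x$. A function is convex if it is convex along every geodesic. We write $\mathit{\Gamma}_0(X)$ for the set of proper lower semicontinuous convex functions of $X$ into $\oc{-\infty}{\infty}$.

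Whenever $r\in\oo0{\pi/2}$ has been fixed, we put $p=p(r)$ and $\mu=\pi/(2r)$. Then $p>1$, $\mu>1$, and
\begin{align}\label{eq:pmu}
 (p-1)\mu^2=p,\qquad p(\mu^2-1)=\mu^2.
\end{align}

Let $X$ be an admissible complete $\CAT(1)$ space. For $x,y,z\in X$, $\alpha\in[0,1]$, and $l=d(x,y)$, it is known~\cite[Corollary~2.2]{KS} that
\begin{align}\label{eq:KS}
 \cos d\bigl(\alpha x\oplus(1-\alpha)y,z\bigr)\sin l
 \geq\cos d(x,z)\sin(\alpha l)+\cos d(y,z)\sin\bigl((1-\alpha)l\bigr).
\end{align}
In particular, $-\cos d(\cdot,z)$ is convex. The circumradius of a nonempty set $F\subset X$ is
\begin{align*}
 \rad F=\inf_{x\in X}\sup_{a\in F}d(x,a),
\end{align*}
and we put $\rad\emptyset=0$. If $F$ is nonempty and $\rad F<\pi/2$, then the infimum is attained at a unique point, the center of $F$; see~\cite[Proposition~II.2.7]{BH}.

For $f\in\mathit{\Gamma}_0(X)$, formula~\eqref{eq:res} defines a single-valued mapping~\cite[Theorem~4.2]{KK1}. For the indicator function of a nonempty closed convex set $C$, this mapping is the metric projection $P_C$.

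\begin{lemma}[{\cite[Lemma~3.1 and Corollary~3.2]{KK2}}]\label{lem:res}
Let $X$ be an admissible complete $\CAT(1)$ space, $f\in\mathit{\Gamma}_0(X)$, $u\in\Argmin_Xf$, $x\in X$, $\lambda>0$, $z=R_{\lambda f}x$, and $l=d(z,x)$. Then
\begin{align}\label{eq:firm}
 \cos l\cos d(u,z)-\cos d(u,x)\geq\frac{2\lambda\cos^2l}{\pi(1+\cos^2l)}\bigl(f(z)-f(u)\bigr)\geq0.
\end{align}
In particular, $\max\{l,d(u,z)\}\leq d(u,x)$.
\end{lemma}

Convexity will be checked by the following elementary test.

\begin{lemma}\label{lem:test}
Let $g$ be a continuous real function on an interval. Suppose that, near each interior point $t_0$, there is a $C^2$ function $\tilde g\leq g$ with $\tilde g(t_0)=g(t_0)$ and $\tilde g''(t_0)\geq0$. Then $g$ is convex.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ and real $\beta$, the function $g(t)+\beta t+\varepsilon t^2$ has no interior local maximum. Letting $\varepsilon\to0$, we see that $g(t)+\beta t$ attains its maximum over each compact subinterval at an end point. This is convexity.
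\end{proof}

The minorants will come from two standard comparison estimates; compare~\cite{AB}.

\begin{lemma}\label{lem:support}
Let $X$ be an admissible complete $\CAT(1)$ space, $C$ a nonempty closed convex subset of $X$, $o\in X$, and $\gamma$ a geodesic defined near $0$. Put $x=\gamma(0)$ and $D=d(x,o)$. Then there are $a,b\in[-1,1]$ such that, near $t=0$,
\begin{align*}
 \sin d_C(\gamma(t))&\geq\tilde\delta(t):=\sin d_C(x)\cos t+a\sin t,\\
 d(\gamma(t),o)&\geq\tilde D(t):=\arccos(\cos D\cos t-b\sin D\sin t).
\end{align*}
If $D>0$, then $\tilde D'(0)=b$ and $\tilde D''(0)=(1-b^2)\cot D$. If $D=0$, then $\tilde D(t)=\abs t$.
\end{lemma}

\begin{proof}
The Euclidean cone over $X$ is a $\CAT(0)$ space~\cite[Theorem~II.3.14]{BH}, and the cone over $C$ is convex in it. Hence the distance to the latter, namely $(\tau,y)\mapsto\tau\sin d_C(y)$, is convex. The cone over $\gamma$ is a planar sector. On it, this function is convex and positively homogeneous, so it has a linear minorant touching it at $(1,x)$. This gives $\tilde\delta$, and $\abs a\leq1$ because $\sin d_C$ is $1$-Lipschitz.

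The second inequality is trivial if $D=0$. Otherwise, let $\theta_\pm$ be the Alexandrov angles at $x$ between $[x,o]$ and the two halves of $\gamma$. Then $\theta_++\theta_-\geq\pi$, and~\cite[Proposition~II.1.7]{BH} gives
\begin{align*}
 \cos d(\gamma(\pm t),o)\leq\cos D\cos t+\sin D\sin t\cos\theta_\pm
\end{align*}
for small $t\geq0$. Since $\cos\theta_-\leq-\cos\theta_+$, we may take $b=-\cos\theta_+$. The derivatives are found by differentiating $\cos\tilde D$ twice.
\end{proof}

Let $H$ be a real Hilbert space and $S_H$ its unit sphere with the metric $d(x,y)=\arccos\ip xy$. We write $\Pi(w)=w/\norm w$ for $w\neq0$. Let $X$ be an admissible closed convex subset of $S_H$. A segment $[x,y]$ in $X$ consists of the normalized nonnegative combinations of $x$ and $y$, so each closed convex set $F\subset X$ generates a closed convex cone in $H$. Interiors are taken in $S_H$. A \emph{relative interior point} of $F$ is an interior point of $F$ in $S_H\cap E$, where $E$ is the closed linear span of $F$.

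If $X$ contains a ball $B(u,\eta)$ of $S_H$, then prolonging geodesics through $u$ shows that $d(u,\cdot)\leq\pi/2-\eta$ on $X$. Thus $\rad X<\pi/2$ whenever $X$ has an interior point. We also note a consequence of~\eqref{eq:firm}. If $z=R_{\lambda f}x\neq x$ and we write $x=(\cos l)z+(\sin l)\nu$ with a unit vector $\nu\perp z$, then
\begin{align}\label{eq:normal}
 \ip u\nu\leq0\quad\text{for all }u\in\Argmin\nolimits_Xf.
\end{align}

\begin{lemma}\label{lem:center}
Let $X$ be an admissible closed convex subset of $S_H$ and $F$ a subset of $X$ with circumradius $r\in\oo0{\pi/2}$ and center $o$. Then $o$ lies in every closed convex subset of $X$ containing $F$, and there are finite subsets of $F$ whose centers and circumradii tend to $o$ and $r$. If $F$ is finite, then there are unit vectors $v_1,\dots,v_m\perp o$ and positive numbers $w_1,\dots,w_m$ such that
\begin{align}\label{eq:spokes}
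 \sum_iw_i=1,\quad\sum_iw_iv_i=0,\quad\text{and}\quad a_i:=(\cos r)o+(\sin r)v_i\in F.
\end{align}
\end{lemma}

\begin{proof}
Let $b$ be the element of least norm in the closed convex hull of $F$ in $H$. We have $\inf_{a\in F}\ip xa\leq\norm b$ for all $x\in X$, and $\ip ba\geq\norm b^2$ for all $a\in F$. Hence $\norm b=\cos r$ and $o=\Pi(b)$, which gives the first assertion. Choose finite subsets of $F$ whose corresponding elements $b_k$ satisfy $\norm{b_k}\to\norm b$. Then $\norm{b_k-b}^2\leq\norm{b_k}^2-\norm b^2\to0$, which gives the second.

If $F$ is finite, write $b$ as a convex combination $\sum_iw_ia_i$ with $a_i\in F$ and $w_i>0$. The numbers $\ip b{a_i}\geq\norm b^2$ have weighted mean $\norm b^2$. Thus $\ip o{a_i}=\cos r$ for all $i$, and~\eqref{eq:spokes} follows.
\end{proof}

\section{Convex functions in $\CAT(1)$ spaces and Hilbert spheres}\label{sec:lem}

This section contains four lemmas. The first two produce convex functions, and the last two restrict them.

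The idea of the first lemma, dividing a power of the distance by a concave weight, is taken from~\cite{JK,Ken,Pic}.

\begin{lemma}\label{lem:quot}
Let $X$ be an admissible complete $\CAT(1)$ space, $C$ a nonempty closed convex subset of $X$, $o\in X$, and $r\in\oo0{\pi/2}$. Then the function
\begin{align*}
 \Phi_{C,o,r}(x)=\frac{\sin^pd_C(x)}{\cos^{p-1}\bigl(\mu d(x,o)\bigr)}
\end{align*}
is convex on $B(o,r)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:test} at a point $x=\gamma(0)$ of a geodesic in $B(o,r)$. If $x\in C$, then the zero function is a suitable minorant. Otherwise, take $\tilde\delta$ and $\tilde D$ from Lemma~\ref{lem:support} and put $\tilde W=\cos(\mu\tilde D)$. Then $\tilde\Phi=\tilde\delta^p/\tilde W^{p-1}$ is a smooth minorant of $\Phi_{C,o,r}\circ\gamma$ which touches it at $0$. If $D>0$, then $\tan(\mu D)\geq\mu\tan D$ yields
\begin{align*}
 \tilde W''(0)=-\mu^2b^2\cos(\mu D)-\mu(1-b^2)\sin(\mu D)\cot D\leq-\mu^2\tilde W(0).
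\end{align*}
If $D=0$, then $\tilde W(t)=\cos(\mu t)$ and the same bound holds. Therefore, at $t=0$,
\begin{align*}
 \frac{\tilde\Phi''}{\tilde\Phi}
 =p\frac{\tilde\delta''}{\tilde\delta}-(p-1)\frac{\tilde W''}{\tilde W}
 +p(p-1)\left(\frac{\tilde\delta'}{\tilde\delta}-\frac{\tilde W'}{\tilde W}\right)^2
 \geq-p+(p-1)\mu^2,
\end{align*}
and the last expression is zero by~\eqref{eq:pmu}.
\end{proof}

For an open set $U\subset X$, let $\mathcal C(U)$ be the set of bounded nonnegative functions on $U$ which are convex and Lipschitz, with one common constant, along all geodesics contained in $U$. Convexity and a given Lipschitz bound along a geodesic can be checked locally. When $C$ is fixed, we write $U_\eta=\{x\in X:d_C(x)<\eta\}$.

\begin{lemma}\label{lem:glue}
Let $X$ be an admissible complete $\CAT(1)$ space and $C$ a nonempty closed convex subset of $X$ with $\rad C<\pi/2$. Let $q\geq1$ and $c,\eta>0$. If some $h\in\mathcal C(U_\eta)$ vanishes on $C$ and satisfies $h\geq c\,d_C^q$, then there is a Lipschitz convex function $f$ on $X$ with $\Argmin_Xf=C$ and growth exponent $q$.
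\end{lemma}

\begin{proof}
Let $o$ be the center of $C$, let $\rad C=r_0<r_1<r_2<r_3<\pi/2$, and put $\Phi=\Phi_{C,o,r_3}$. This function is bounded and Lipschitz on $B(o,r_2)$. Choose $A>0$ with $A(\cos r_0-\cos r_1)\geq\sup_{B(o,r_2)}\Phi$, and put $g_0=A(\cos r_0-\cos d(\cdot,o))$. Define
\begin{align*}
 g=\max\{\Phi,g_0\}\ \text{ on }B(o,r_2),\qquad g=g_0\ \text{ on }\{d(\cdot,o)>r_1\}.
\end{align*}
The two definitions agree on the overlap, so $g\in\mathcal C(X)$. Moreover, $g$ vanishes on $C$ and is bounded away from zero outside $U_{\eta/2}$.

Choose $L>0$ with $Lg\geq\sup h$ outside $U_{\eta/2}$, and define
\begin{align*}
 f=\max\{h,Lg\}\ \text{ on }U_\eta,\qquad f=Lg\ \text{ on }\{d_C>\eta/2\}.
\end{align*}
Again $f\in\mathcal C(X)$. It vanishes on $C$, is at least $c\,d_C^q$ on $U_\eta$, and is bounded away from zero elsewhere. Since $d_C$ is bounded, the conclusion follows.
\end{proof}

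We next record a second order form of Jensen's inequality.

\begin{lemma}\label{lem:Jensen}
Let $X$ be an admissible closed convex subset of $S_H$, $f$ a continuous convex real function on $X$, and $x\in X$. Let $v_1,\dots,v_m\perp x$ be unit vectors and $w_1,\dots,w_m$ positive numbers with $\sum_iw_i=1$ and $\sum_iw_iv_i=0$. If $b_i(s)=(\cos s)x+(\sin s)v_i$ belongs to $X$ for all $i$ and all small $s>0$, then
\begin{align*}
 \liminf_{s\downarrow0}\frac1{s^2}\Bigl(\sum_iw_if(b_i(s))-f(x)\Bigr)\geq0.
\end{align*}
\end{lemma}

\begin{proof}
Let $a,a'\in X$, $l=d(a,a')>0$, and $\tau,\tau'>0$. Then $\Pi(\tau a+\tau'a')=\beta a\oplus(1-\beta)a'$, where $\sin(\beta l)/\sin((1-\beta)l)=\tau/\tau'$. Hence
\begin{align*}
 \beta=\frac{\tau}{\tau+\tau'}+O(l^2)\quad\text{and}\quad\norm{\tau a+\tau'a'}=(\tau+\tau')\bigl(1+O(l^2)\bigr).
\end{align*}
If $l=0$, we take $\beta=\tau/(\tau+\tau')$. Applying this to the successive partial sums of $\sum_iw_ib_i(s)=(\cos s)x$, we obtain weights $w_i(s)=w_i+O(s^2)$ with sum $1$ such that $f(x)\leq\sum_iw_i(s)f(b_i(s))$. Thus
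\begin{align*}
 \sum_iw_if(b_i(s))-f(x)\geq\sum_i\bigl(w_i-w_i(s)\bigr)\bigl(f(b_i(s))-f(x)\bigr),
\end{align*}
and the continuity of $f$ completes the proof.
\end{proof}

The next lemma is the source of all our lower bounds. Convexity along single geodesics gives its conclusion with the exponent $1$. The gain comes from a maximum principle for an average of $f$ over the spokes~\eqref{eq:spokes}.

\begin{lemma}\label{lem:key}
Let $X$ be an admissible closed convex subset of $S_H$, $f$ a continuous convex real function on $X$, and $F$ a subset of $X$ with circumradius $r\in\oo0{\pi/2}$ and center $o$. Let $\nu$ be a unit vector orthogonal to $F$, $T_0\in\oc01$, and $M>0$. Suppose that $f\leq0$ on $F$, that $y=\Pi(o+T_0\nu)$ is an interior point of $X$, and that $f(y)<M$. Then
\begin{align}\label{eq:key}
 f\bigl(\Pi(o+T\nu)\bigr)\leq K(r)M\left(\frac T{T_0}\right)^{p}
\end{align}
for all $T\in[0,T_0]$, where $K(r)=6(2\mu\sqrt p)^{p-1}$.
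\end{lemma}

\begin{proof}
By Lemma~\ref{lem:center} and the continuity of $f$, $p(\cdot)$, and $K(\cdot)$, we may assume that $F$ is finite. Take $v_i$, $w_i$, and $a_i$ as in~\eqref{eq:spokes}. Then $\nu$ is orthogonal to $o$ and to every $v_i$, and $f\leq0$ on each $[o,a_i]$. Put
\begin{align*}
 x_i(\theta,T)=\Pi\bigl((\cos\theta)o+(\sin\theta)v_i+T\nu\bigr).
\end{align*}

We first show that, if $0\leq\theta\leq r$ and $0\leq T\leq T_0\sin(r-\theta)/\sin r$, then $x=x_i(\theta,T)$ lies in $X$ and
\begin{align}\label{eq:linear}
 f(x)\leq3MT/T_0.
\end{align}
Indeed, $x$ is the normalization of
\begin{align*}
 \left(\frac{\sin(r-\theta)}{\sin r}-\frac T{T_0}\right)o+\frac{\sin\theta}{\sin r}\,a_i+\frac T{T_0}(o+T_0\nu),
\end{align*}
so $x\in[a,y]$ for some $a\in[o,a_i]$. Since $f(a)\leq0$ and $a\perp\nu$, we get
\begin{align*}
 f(x)\leq M\frac{d(a,x)}{d(a,y)}\leq\frac{\pi M}2\cdot\frac{\sin d(a,x)}{\sin d(a,y)}
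 =\frac{\pi M}2\cdot\frac{\ip x\nu}{\ip y\nu}\leq\frac{\pi M}{\sqrt2}\cdot\frac T{T_0}.
\end{align*}

We next introduce a barrier. Put $W(\theta)=\cos(\mu\theta)$, $\xi_1=T_0/(2\mu\sqrt p)$, and
\begin{align*}
 \Omega=\{(\theta,T):0\leq\theta\leq r,\ 0\leq T\leq\xi_1W(\theta)\}.
\end{align*}
Since $W(\theta)=\sin(\mu(r-\theta))\leq\mu\sin(r-\theta)$, the estimate~\eqref{eq:linear} holds on $\Omega$. Writing $\xi=T/W$, define on $\Omega$
\begin{align*}
 \bar f(\theta,T)=\sum_iw_if\bigl(x_i(\theta,T)\bigr)
 \quad\text{and}\quad
 \Psi=W\xi^p-2pW^{1+1/p}\xi^{p+2},
\end{align*}
with $\Psi(r,0)=0$. As $2p\xi_1^2\leq1/2$, we have $W\xi^p/2\leq\Psi\leq W\xi^p$. In particular, $\Psi$ is continuous. We claim that
\begin{align}\label{eq:claim}
 \bar f\leq A\Psi\ \text{ on }\Omega,\quad\text{where }A=6M\xi_1^{1-p}/T_0.
\end{align}
By~\eqref{eq:linear}, this inequality holds where $T=0$ and where $T=\xi_1W$. If it fails somewhere, then $\bar f-A\Psi$ attains its maximum over $\Omega$ at a point $(\theta_*,T_*)$ with $0\leq\theta_*<r$ and $0<T_*<\xi_1W(\theta_*)$.

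Put $\omega=\mu\tan(\mu\theta_*)$ and restrict all functions to the curve
\begin{align*}
 T(\theta)=T_*\bigl(\cos(\theta-\theta_*)-\omega\sin(\theta-\theta_*)\bigr),
\end{align*}
which stays in $\Omega$ for $\theta\geq0$ near $\theta_*$. The vector $Z=(\cos\theta)o+(\sin\theta)v_i+T(\theta)\nu$ satisfies $Z''=-Z$. Hence it moves in a plane through the origin, and $x_i(\theta,T(\theta))$ moves on a great circle. Its arc length $s$, measured from $\theta_*$, satisfies
\begin{align*}
 \frac{ds}{d\theta}=\frac{\bigl(\norm Z^2\norm{Z'}^2-\ip Z{Z'}^2\bigr)^{1/2}}{\norm Z^2}
 =\frac{\bigl(1+T^2+(T')^2\bigr)^{1/2}}{1+T^2}.
\end{align*}
This does not depend on $i$, so $\bar f$ is a convex function of $s$. Since the numerator is constant, $d^2\Psi/ds^2$ is a positive multiple of
\begin{align*}
 \mathcal D\Psi:=\Psi''+\frac{2TT'}{1+T^2}\Psi',
\end{align*}
where primes denote derivatives with respect to $\theta$ along the curve.

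At $\theta_*$ we have $W'=-\omega W$, $T'=-\omega T$, $W''=-\mu^2W$, and $T''=-T$. Thus $\xi'=0$ and $\xi''=(\mu^2-1)\xi$ there. Using~\eqref{eq:pmu}, we find at $\theta_*$ that
\begin{align*}
 \mathcal D(W^j\xi^k)=\left(j(j-1)\omega^2+(k-jp)(\mu^2-1)+\frac{2j\omega^2T^2}{1+T^2}\right)W^j\xi^k.
\end{align*}
In particular,
\begin{align*}
 \mathcal D(W\xi^p)&\leq2\omega^2W^3\xi^{p+2},\\
 \mathcal D(W^{1+1/p}\xi^{p+2})&\geq\left(\frac{\omega^2}p+\mu^2-1\right)W^{1+1/p}\xi^{p+2}.
\end{align*}
Since $W^3\leq W^{1+1/p}$ and $\mu>1$, it follows that $d^2\Psi/ds^2<0$ at $s=0$.

If $\theta_*>0$, then $\bar f-A\Psi$ is strictly convex in $s$ on a neighborhood of $0$, which contradicts maximality. If $\theta_*=0$, then $\omega=0$, so $d\Psi/ds=0$ at $s=0$ and
\begin{align*}
 x_i(\theta,T(\theta))=(\cos s)\Pi(o+T_*\nu)+(\sin s)v_i.
\end{align*}
By Lemma~\ref{lem:Jensen}, the value of $\bar f-A\Psi$ for small $s>0$ exceeds its value at $s=0$. This is again a contradiction, and~\eqref{eq:claim} is proved.

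We finally put $\theta=0$. For $T\leq\xi_1$, the claim gives $f(\Pi(o+T\nu))\leq AT^p$. For $\xi_1\leq T\leq T_0$, the same bound follows from~\eqref{eq:linear}. Since $A=K(r)MT_0^{-p}$, we obtain~\eqref{eq:key}.
\end{proof}

\section{Convex functions with prescribed minimizers}\label{sec:exist}

We now prove the first main result. If $o$ and $r$ are the center and the circumradius of $C$, then the denominator of $\Phi_{C,o,r}$ vanishes on the boundary of the circumscribed ball. To reach the exponent $p(r)$ itself, we truncate this function and then restore its convexity.

\begin{theorem}\label{thm:exist}
Let $X$ be an admissible complete $\CAT(1)$ space, $C$ a nonempty closed convex subset of $X$, and $r=\rad C$.
\begin{enumerate}
\item[(i)] If $r<\pi/2$, then there is a Lipschitz convex function $f$ on $X$ with $\Argmin_Xf=C$ and growth exponent $p(r)$;
\item[(ii)] if $r=\pi/2$, then every $f\in\mathit{\Gamma}_0(X)$ with $\Argmin_Xf=C$ equals $\infty$ outside $C$.
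\end{enumerate}
\end{theorem}

\begin{proof}
We begin with~(i). Let $o$ be the center of $C$ and put $D=d(\cdot,o)$. If $r=0$, we take $f=D$, which is convex by Lemmas~\ref{lem:test} and~\ref{lem:support}. Suppose that $r>0$, and choose $\eta>0$ such that
\begin{align}\label{eq:eta}
 r+\eta<\frac\pi2\quad\text{and}\quad(1+8\mu^2)\eta\leq\min\{1,3\cot(r+\eta)\}.
\end{align}
Then $\mu\eta\leq1/8$, and $\mu D<\pi/2+\mu\eta<\pi$ on $U_\eta$. Put $\delta=\sin d_C$, $W=\cos(\mu D)$, and $\xi_0=8\mu$, and define on $U_\eta$
\begin{align*}
 G=\max_{0\leq\xi\leq\xi_0}\bigl\{p\xi^{p-1}\delta-(p-1)\xi^pW\bigr\}
 \quad\text{and}\quad
 h=\exp\left(\frac G{p\xi_0^{p-1}}\right)-1.
\end{align*}
Both functions are bounded and Lipschitz. They vanish on $C$, where $\delta=0$ and $W\geq0$. The choice $\xi=\delta$ gives $G\geq\delta^p$. By Lemma~\ref{lem:glue}, it suffices to show that $h$ is convex along each geodesic $\gamma$ in $U_\eta$. We verify the hypothesis of Lemma~\ref{lem:test} at $x=\gamma(0)$.

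The expression in braces has derivative $p(p-1)\xi^{p-2}(\delta-\xi W)$ with respect to $\xi$. Suppose first that $\delta(x)<\xi_0W(x)$. Then $x\in B(o,r)$, and near $x$ the maximum is attained at $\xi=\delta/W$. Thus $G=\Phi_{C,o,r}$ near $x$. By Lemma~\ref{lem:quot}, $h\circ\gamma$ is convex near $0$ and has an affine minorant touching it there.

Suppose next that $\delta(x)\geq\xi_0W(x)$. Then the maximum at $x$ is attained at $\xi_0$. By~\eqref{eq:pmu},
\begin{align*}
 \frac G{p\xi_0^{p-1}}\geq\delta-\frac8\mu W,
\end{align*}
with equality at $x$. We have $-\mu\eta\leq W(x)\leq\delta(x)\leq\eta$, and hence $\sin(\mu D(x))\geq1/2$. In particular, $D(x)>0$. With the notation of Lemma~\ref{lem:support}, put
\begin{align*}
 \ell(t)=\tilde\delta(t)-\frac8\mu\cos\bigl(\mu\tilde D(t)\bigr).
\end{align*}
Then $e^\ell-1$ is a smooth minorant of $h\circ\gamma$ which touches it at $0$. Evaluating $\delta$, $W$, and $D$ at $x$, we have $\ell'(0)=a+8b\sin(\mu D)$ and
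\begin{align*}
 \ell''(0)&=-\delta+8\mu b^2W+8(1-b^2)\sin(\mu D)\cot D\\
 &\geq-(1+8\mu^2)\eta+4(1-b^2)\cot(r+\eta).
\end{align*}
If $\abs b\leq1/2$, then $\ell''(0)\geq0$ by~\eqref{eq:eta}. If $\abs b>1/2$, then $\abs{\ell'(0)}\geq1$ and $\ell''(0)\geq-1$. In both cases $\ell''(0)+\ell'(0)^2\geq0$, that is, $(e^\ell)''(0)\geq0$. This proves~(i).

We turn to~(ii). Assume that $\min f=0$ and let $f(x)<\infty$. Fix an integer $N\geq2$, and put $t=N^{-2/3}$ and $y_0=x$. Note that $\cos(\pi t/2)>1-2t^2>0$. Given $y_k$, we use $\rad C=\pi/2$ to choose $c_k\in C$ with $l=d(y_k,c_k)$ so close to $\pi/2$ that
\begin{align*}
 \frac{\sin((1-t)l)}{\sin l}\geq1-2t^2,
\end{align*}
and we put $y_{k+1}=(1-t)y_k\oplus tc_k$. By~\eqref{eq:KS} and the convexity of $f$,
\begin{align*}
 \cos d(y_N,x)\geq(1-2t^2)^N\quad\text{and}\quad f(y_N)\leq(1-t)^Nf(x).
\end{align*}
The right-hand sides tend to $1$ and $0$, respectively, as $N\to\infty$. Lower semicontinuity gives $f(x)=0$, and hence $x\in C$.
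\end{proof}

The two parts together characterize sets of minimizers.

\begin{corollary}
Let $X$ be an admissible complete $\CAT(1)$ space and $C\neq X$ a nonempty closed convex subset. Then $C=\Argmin_Xf$ for some real-valued $f\in\mathit{\Gamma}_0(X)$ if and only if $\rad C<\pi/2$.
\end{corollary}

\section{Optimal growth exponents in Hilbert spheres}\label{sec:opt}

Throughout this section, $X$ is an admissible closed convex subset of a Hilbert sphere $S_H$. The second main result is an inequality opposite to~\eqref{eq:growth}, with the same exponent as in Theorem~\ref{thm:exist}.

\begin{theorem}\label{thm:flat}
Let $F$ be a closed convex set contained in the interior of $X$ with $r=\rad F>0$, and $u$ a relative interior point of $F$. If a continuous convex real function $f$ on $X$ is constant on $F$, then $F\subset\Argmin_Xf$ and there is $K>0$ such that
\begin{align}\label{eq:flat}
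 f(x)-f(u)\leq Kd_F(x)^{p(r)}
\end{align}
for all $x$ in a neighborhood of $u$.
\end{theorem}

\begin{proof}
We may assume that $f=0$ on $F$. Let $o\in F$ be the center of $F$, $E$ the closed linear span of $F$, and $\hat F$ the cone generated by $F$. Since $f$ is bounded near the interior point $o$ of $X$, Lemma~\ref{lem:key} provides $K_1,T_0>0$ such that
\begin{align*}
 f\bigl(\Pi(o+w)\bigr)\leq K_1\norm w^p
\end{align*}
for all $w\in E^\perp$ with $\norm w\leq T_0$.

Choose $\tau\in\oo01$ so small that $u-\tau o$ is an interior point of $\hat F$ in $E$. Write $x=b+w$ with $b\in E$ and $w\in E^\perp$. If $x$ is near $u$, then $b-\tau o\in\hat F\setminus\{0\}$ and $\norm w\leq\tau T_0$. Since
\begin{align*}
 x=(b-\tau o)+\tau(o+w/\tau),
\end{align*}
the point $x$ lies on a segment from a point of $F$ to $\Pi(o+w/\tau)$. Hence $f(x)\leq K_1\tau^{-p}\norm w^p$. As $\norm w\leq d_F(x)$, we obtain~\eqref{eq:flat}.

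Let $y\in X\setminus\{u\}$, and prolong the geodesic $\gamma$ from $u=\gamma(0)$ to $y$ slightly backwards. For small $t>0$, convexity and~\eqref{eq:flat} give
\begin{align*}
 \frac{f(y)}{d(u,y)}\geq-\frac{f(\gamma(-t))}t\geq-Kt^{p-1}.
\end{align*}
Since $p>1$, we conclude that $f(y)\geq0$.
\end{proof}

To treat arbitrary sets, let $C$ be a nonempty closed convex subset of $X$ and put
\begin{align*}
 N(C)&=\{\nu\in S_H:\ip a\nu\leq0\text{ for all }a\in C\},\\
 C(\nu,\varepsilon)&=\{a\in C:\ip a\nu\geq-\varepsilon\},\\
 \rho(C)&=\lim_{\varepsilon\downarrow0}\ \sup_{\nu\in N(C)}\rad C(\nu,\varepsilon).
\end{align*}
The limit exists by monotonicity. By~\eqref{eq:normal}, each $x\in X\setminus C$ can be written as
\begin{align}\label{eq:proj}
 x=(\cos d_C(x))P_Cx+(\sin d_C(x))\nu_x,\quad\nu_x\in N(C),\quad\nu_x\perp P_Cx.
\end{align}
The following is the third main result.

\begin{theorem}\label{thm:exact}
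Let $C$ be a nonempty closed convex set whose $\eta_0$-neighborhood in $S_H$ is contained in $X$ for some $\eta_0>0$. Let $Q(C)$ be the set of all $q\geq1$ for which some Lipschitz convex function $f$ on $X$ with $\Argmin_Xf=C$ has growth exponent $q$. Then
\begin{enumerate}
\item[(i)] $\inf Q(C)=p(\rho(C))$;
\item[(ii)] if $C$ has empty interior, then $\rho(C)=\rad C$ and $Q(C)=\co{p(\rad C)}{\infty}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\rho(C)$, and note that $\rho\leq\rad C<\pi/2$.

We first show that $q\geq p(\rho)$ for all $q\in Q(C)$. We may assume that $\rho>0$. Let $f$ be an $L$-Lipschitz convex function which vanishes on $C$ and satisfies $f\geq c\,d_C^q$ with $c>0$, and let $M>\sup f$. Choose $\varepsilon_k\downarrow0$ and $\nu_k\in N(C)$ with $\rad C(\nu_k,\varepsilon_k)\to\rho$, and put
\begin{align*}
 F_k=\bigl\{\Pi\bigl(a-\ip a{\nu_k}\nu_k\bigr):a\in C(\nu_k,\varepsilon_k)\bigr\}.
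\end{align*}
Each point $a$ is moved by at most $\varepsilon_k'=\arcsin\varepsilon_k$. Hence $F_k\subset X$ for large $k$, $r_k=\rad F_k$ tends to $\rho$, and $f\leq L\varepsilon_k'$ on $F_k$. By Lemma~\ref{lem:center}, the center $o_k$ of $F_k$ satisfies $o_k\perp\nu_k$ and $f(o_k)\leq L\varepsilon_k'$. In particular, $d_C(o_k)\to0$.

Let $T_0=\min\{1,\eta_0/2\}$. For large $k$, the point $\Pi(o_k+T_0\nu_k)$ is interior to $X$, so Lemma~\ref{lem:key} applies to $f-L\varepsilon_k'$ and $F_k$. Since every point of $C$ is at distance at least $\pi/2$ from $\nu_k$, we also have $d_C(\Pi(o_k+T\nu_k))\geq\arctan T$. Thus
\begin{align*}
 c(\arctan T)^q\leq L\varepsilon_k'+K(r_k)M(T/T_0)^{p(r_k)}
\end{align*}
for $T\in[0,T_0]$. Letting $k\to\infty$ and then $T\to0$, we get $q\geq p(\rho)$.

We next show that every $q>p(\rho)$ belongs to $Q(C)$. Write $q=p(r)$ with $\rho<r<\pi/2$, and choose $\eta>0$ such that $\rad C(\nu,\eta)+2\eta\leq r$ for all $\nu\in N(C)$. Consider any $\nu\in N(C)$ for which $C(\nu,\eta)$ is nonempty. Let $o_\nu$ be the center of this slice and put $C_\nu=\{x\in X:\ip x\nu\leq0\}$, which is a closed convex set containing $C$.

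If $x\in U_\eta$ and $\ip x\nu\geq0$, then $P_Cx\in C(\nu,\eta)$, and hence $d(x,o_\nu)<r-\eta$. Therefore the two open sets in
\begin{align*}
 h_\nu=\Phi_{C_\nu,o_\nu,r}\ \text{ on }U_\eta\cap B(o_\nu,r-\eta),\qquad
 h_\nu=0\ \text{ on }U_\eta\cap\{\ip\cdot\nu<0\}
\end{align*}
cover $U_\eta$, and the two formulas agree on their intersection. By Lemma~\ref{lem:quot}, $h_\nu\in\mathcal C(U_\eta)$, with a bound and a Lipschitz constant depending only on $r$ and $\eta$. Hence $h=\sup_\nu h_\nu$ belongs to $\mathcal C(U_\eta)$, and it vanishes on $C$.

For $x\in U_\eta\setminus C$, take $\nu=\nu_x$ from~\eqref{eq:proj}. Then $d(x,\nu)=\pi/2-d_C(x)$, so $d_{C_\nu}(x)\geq d_C(x)$ and $h(x)\geq\sin^qd_C(x)$. Lemma~\ref{lem:glue} now gives $q\in Q(C)$, and~(i) is proved.

We finally prove~(ii). Let $a_1,\dots,a_m\in C$ and $u=\Pi(a_1+\dots+a_m)\in C$. Since $C$ has empty interior, there are $x_k\in X\setminus C$ tending to $u$. Then $P_Cx_k\to u$, and~\eqref{eq:proj} gives $\ip u{\nu_{x_k}}\to0$. The numbers $\ip{a_i}{\nu_{x_k}}$ are nonpositive, so each of them tends to $0$. Consequently, for every $\varepsilon>0$, each finite subset of $C$ lies in a slice $C(\nu,\varepsilon)$. By Lemma~\ref{lem:center}, $\rho=\rad C$. The description of $Q(C)$ follows from what we have shown and Theorem~\ref{thm:exist}.
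\end{proof}

We note two consequences. The first is the case of a segment in Theorem~\ref{thm:flat}, and affine functions show that it is false in Euclidean spaces. A related rigidity statement in hyperbolic spaces, that a $C^3$ convex function has zero gradient wherever its Hessian vanishes, is due to Criscitiello and Boumal~\cite[Proposition~55]{CB}.

\begin{corollary}
If a continuous convex real function on $X$ is constant on a nondegenerate segment in the interior of $X$, then it attains its minimum on that segment.
\end{corollary}

\begin{corollary}\label{cor:face}
If $H$ is finite dimensional in Theorem~\ref{thm:exact}, then
\begin{align*}
 \rho(C)=\max_{\nu\in N(C)}\rad(C\cap\nu^\perp).
\end{align*}
In particular, $\inf Q(C)=\pi^2/(\pi^2-l^2)$ if $C$ is a convex polygon in $\Sph^2$ whose longest side has length $l$.
\end{corollary}

\begin{proof}
Clearly $\rho(C)\geq\rad(C\cap\nu^\perp)$ for all $\nu\in N(C)$. Choose $\varepsilon_k\downarrow0$ and $\nu_k\in N(C)$ with $\rad C(\nu_k,\varepsilon_k)\to\rho(C)$. We may assume that $\nu_k\to\nu\in N(C)$. By compactness, the slices eventually lie in any given neighborhood of $C\cap\nu^\perp$, so $\rho(C)\leq\rad(C\cap\nu^\perp)$.
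\end{proof}

\section{Optimal rates for the proximal-type algorithm}\label{sec:rate}

We come to the last main result. Once Theorem~\ref{thm:exist} is available, part~(i) follows the usual passage from growth to rates, as in~\cite{Luq}. Part~(ii) shows that no other choice of the function does better.

\begin{theorem}\label{thm:rate}
Let $X$ be an admissible complete $\CAT(1)$ space and $C$ a closed convex subset of $X$ with $r=\rad C\in\oo0{\pi/2}$. Let $\{\alpha_n\}$ be a sequence in $\co01$ and $\{\lambda_n\}$ a bounded sequence of positive numbers. If $r<\pi/\sqrt8$, assume also that $\inf_n\lambda_n>0$. For a sequence given by~\eqref{eq:Mann}, put
\begin{align*}
 e_n=d_C(x_n)\quad\text{and}\quad\sigma_n=\sum_{k=1}^{n-1}(1-\alpha_k)\lambda_k.
\end{align*}
\begin{enumerate}
\item[(i)] If $f$ is the function in Theorem~\ref{thm:exist}\,(i), then for each $x_1\in X$ there are $K,c>0$ such that, for all $n\in\N$,
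\begin{align}
 e_{n+1}&\leq K\bigl(\alpha_ne_n+e_n^{\pi^2/(4r^2)-1}\bigr)&&(r<\pi/\sqrt8);\label{eq:a}\\
 e_n&\leq K\exp(-c\sigma_n)&&(r=\pi/\sqrt8);\label{eq:b}\\
 e_n&\leq K(1+\sigma_n)^{-(\pi^2-4r^2)/(8r^2-\pi^2)}&&(r>\pi/\sqrt8).\label{eq:c}
\end{align}
In each case, $e_n\to0$ if $\sigma_n\to\infty$.
\item[(ii)] Suppose that $X$ is a closed convex subset of $S_H$, that $C$ lies in the interior of $X$ and in a proper closed subspace of $H$, and that $u$ is a relative interior point of $C$. Let $f$ be any continuous convex real function on $X$ with $\Argmin_Xf=C$. Then there is a neighborhood $V$ of $u$ such that, for each $x_1\in V\setminus C$, all $e_n$ are positive and the reverse of the relevant inequality among~\eqref{eq:a}--\eqref{eq:c} holds for all $n\in\N$ with some $K,c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three cases correspond to $p<2$, $p=2$, and $p>2$, and the exponents in~\eqref{eq:a} and~\eqref{eq:c} are $1/(p-1)$ and $-1/(p-2)$. Assume that $\min f=0$, and put
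\begin{align*}
 z_n=R_{\lambda_nf}x_n,\quad l_n=d(z_n,x_n),\quad\text{and}\quad\varphi(t)=\tan t\sin t.
\end{align*}
By Lemma~\ref{lem:res} and the convexity of $-\cos d(\cdot,a)$, both $d(a,z_n)$ and $d(a,x_{n+1})$ are at most $d(a,x_n)$ for each $a\in C$, and
\begin{align}\label{eq:Fejer}
 \max\{l_n,e_{n+1}\}\leq e_n\leq e_1<\frac\pi2.
\end{align}
Below, $c_j$ and $K_j$ denote positive constants independent of $n$.

We first prove~(i). Let $u_n=P_Cx_n$. If $l_n\leq e_n/2$, then $d_C(z_n)\geq e_n/2$, so~\eqref{eq:firm} and the growth of $f$ give
\begin{align*}
 \cos d(u_n,z_n)-\cos e_n\geq c_1\lambda_ne_n^p.
\end{align*}
If $l_n>e_n/2$, then~\eqref{eq:firm} gives
\begin{align*}
 \cos d(u_n,z_n)-\cos e_n\geq\left(\frac1{\cos(e_n/2)}-1\right)\cos e_n\geq c_2e_n^2.
\end{align*}
Furthermore, $\cos e_{n+1}\geq\alpha_n\cos e_n+(1-\alpha_n)\cos d(u_n,z_n)$. Put $s_n=1-\cos e_n$, which is comparable to $e_n^2$, and $\beta=\max\{p/2,1\}$. Since $\{\lambda_n\}$ is bounded, we obtain
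\begin{align*}
 s_{n+1}\leq s_n-c_3(1-\alpha_n)\lambda_ns_n^\beta.
\end{align*}
If $p\leq2$, then $s_n\leq s_1\exp(-c_3\sigma_n)$. If $p>2$ and $s_{n+1}>0$, then
\begin{align*}
 s_{n+1}^{1-\beta}-s_n^{1-\beta}\geq(\beta-1)s_n^{-\beta}(s_n-s_{n+1})\geq(\beta-1)c_3(1-\alpha_n)\lambda_n.
\end{align*}
These estimates yield~\eqref{eq:b},~\eqref{eq:c}, and the last assertion of~(i).

To obtain~\eqref{eq:a}, compare $z_n$ with $(1-t)z_n\oplus tP_Cz_n$ in~\eqref{eq:res}. For small $t>0$,
\begin{align*}
 t\lambda_nf(z_n)\leq\varphi\bigl(l_n+td_C(z_n)\bigr)-\varphi(l_n).
\end{align*}
Dividing by $t$ and letting $t\to0$, we get
\begin{align*}
 \lambda_nf(z_n)\leq\varphi'(l_n)d_C(z_n)\leq K_1e_nd_C(z_n).
\end{align*}
Since $\inf_n\lambda_n>0$, the growth of $f$ gives $d_C(z_n)\leq K_2e_n^{1/(p-1)}$. Now~\eqref{eq:a} follows from $e_{n+1}\leq\alpha_nl_n+d_C(z_n)$.

We next prove~(ii). By Theorem~\ref{thm:flat}, there is a ball $B(u,2\varepsilon)$ of $S_H$, contained in $X$, on which $f\leq K_3d_C^p$. Let $V=B(u,\varepsilon)$ and $x_1\in V\setminus C$. Then all $x_n$ and $z_n$ lie in $V$. We claim that
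\begin{align}\label{eq:lower}
 e_n\leq e_{n+1}+K_4(1-\alpha_n)\lambda_ne_{n+1}^{p-1},
\end{align}
where $K_4=2^pK_3$. This is clear if $l_n=0$. Otherwise, let $\gamma(t)=(\cos t)z_n+(\sin t)\nu$ be the great circle with $\gamma(l_n)=x_n$. For $0<t<s<\varepsilon$ with $t<l_n$, the definition of $z_n$ and the convexity of $f$ give
\begin{align*}
 \frac{\varphi(l_n)-\varphi(l_n-t)}t
 \leq\lambda_n\frac{f(\gamma(t))-f(z_n)}t
 \leq\lambda_n\frac{f(\gamma(s))}s
 \leq K_3\lambda_n\frac{(d_C(z_n)+s)^p}s.
\end{align*}
Let $t\downarrow0$ and then $s\downarrow d_C(z_n)$. Since $\varphi'(l_n)\geq2\sin l_n\geq l_n$, we obtain
\begin{align}\label{eq:step}
 l_n\leq K_4\lambda_nd_C(z_n)^{p-1}.
\end{align}
By~\eqref{eq:normal} and $x_{n+1}=\gamma(\alpha_nl_n)$, we have $\ip a{x_{n+1}}\leq\ip a{z_n}$ for all $a\in C$. Thus $d_C(z_n)\leq e_{n+1}$. Together with~\eqref{eq:step} and
\begin{align}\label{eq:triangle}
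 e_n\leq e_{n+1}+(1-\alpha_n)l_n,
\end{align}
this proves~\eqref{eq:lower}. In particular, every $e_n$ is positive.

If $p<2$, then~\eqref{eq:lower} gives $e_{n+1}\geq c_4e_n^{1/(p-1)}$, while~\eqref{eq:Fejer} and~\eqref{eq:triangle} give $e_{n+1}\geq\alpha_ne_n$. If $p=2$, then~\eqref{eq:lower} gives $e_n\geq e_1\exp(-K_4\sigma_n)$. If $p>2$, then
\begin{align*}
 e_{n+1}^{2-p}-e_n^{2-p}\leq(p-2)e_{n+1}^{1-p}(e_n-e_{n+1})\leq(p-2)K_4(1-\alpha_n)\lambda_n,
\end{align*}
so $e_n^{2-p}\leq e_1^{2-p}+(p-2)K_4\sigma_n$. These are the required inequalities.
\end{proof}

Although an admissible space has diameter at most $\pi/2$, the sublinear case does occur.

\begin{corollary}
There are an admissible closed convex set $X\subset\Sph^6$ and a five dimensional simplex $C$ in its interior with the following property. For every continuous convex real function $f$ on $X$ with $\Argmin_Xf=C$ and every $x_1\notin C$ sufficiently close to the center of $C$, the sequence $x_{n+1}=R_fx_n$ satisfies
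\begin{align*}
 \inf_nn^7d_C(x_n)>0.
\end{align*}
Given $\varepsilon>0$, the same holds with $n^\varepsilon$ in place of $n^7$ for a suitable simplex in a sphere of sufficiently high dimension.
\end{corollary}

\begin{proof}
Let $C$ be the convex hull of $m$ points of an equator $\Sph^{m-1}\subset\Sph^m$ at mutual distance $l<\pi/2$. Passing to the closed convex hull preserves a positive lower bound on inner products. Hence $C$ has diameter $l$, and the closed convex hull $X$ of a small neighborhood of $C$ is admissible. The circumradius of $C$ satisfies
\begin{align*}
 \cos^2r=\frac{1+(m-1)\cos l}m,
\end{align*}
so $r$ takes every value in $\oo0{\arccos(1/\sqrt m)}$. For $m=6$ we may take $r=1.15$, and then $r^2>2\pi^2/15$, that is, $p(r)-2>1/7$. For large $m$, we can make $p(r)$ arbitrarily large. It remains to apply Theorem~\ref{thm:rate}\,(ii).
\end{proof}

\section{The case of a positive curvature bound $\kappa$}\label{sec:kappa}

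Let $\kappa>0$ and $D_\kappa=\pi/\sqrt\kappa$. In this section we assume that
\begin{itemize}
\item $X$ is a complete $\CAT(\kappa)$ space whose distances are less than $D_\kappa/2$;
\item $C$ is a closed convex subset of $X$ with $r=\rad C\in\oo0{D_\kappa/2}$;
\item resolvents are defined by~\eqref{eq:res} with $\sqrt\kappa\,d$ in place of $d$.
\end{itemize}
Applying Theorems~\ref{thm:exist},~\ref{thm:exact}, and~\ref{thm:rate} to $(X,\sqrt\kappa\,d)$ gives the following two corollaries.

\begin{corollary}
The set $C$ is the set of minimizers of a Lipschitz convex function on $X$ with growth exponent
\begin{align*}
 \frac{\pi^2}{\pi^2-4\kappa r^2}.
\end{align*}
No smaller exponent is possible if $X$ is a convex subset of a Hilbert sphere of curvature $\kappa$, $X$ contains a uniform neighborhood of $C$, and $C$ has empty interior.
\end{corollary}

\begin{corollary}
Theorem~\ref{thm:rate} remains valid for $X$ when $r$ is replaced by $\sqrt\kappa\,r$ and, in part~\textup{(ii)}, $S_H$ is rescaled to have curvature $\kappa$. The critical circumradius is $D_\kappa/\sqrt8$.
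\end{corollary}

As $\kappa\to0$, the growth exponent tends to $1$ and the order of convergence $\pi^2/(4\kappa r^2)-1$ tends to infinity, in agreement with finite termination in Hadamard spaces.

\section*{Concluding remarks}

The lower bounds concern functions which are finite around their minimizers, and they use the positive curvature of the sphere. Neither restriction can be dropped. The resolvent of an indicator function reaches the set in one step, and $d_C$ is convex in those $\CAT(1)$ spaces which are also $\CAT(0)$.

The results of Sections~\ref{sec:exist} and~\ref{sec:opt} are statements about convex functions alone, so they do not depend on the choice of the perturbation in~\eqref{eq:res}. The exponent $p(r)$ is the H\"older conjugate of $(\pi/2r)^2$. Birindelli, Galise, and Ishii~\cite{BGI} found the latter number as the principal eigenvalue of the largest Hessian eigenvalue operator on Euclidean balls and boxes of circumradius $r$. The weight $W$ used above is the analogue of their radial eigenfunction.

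For sets with nonempty interior, Theorem~\ref{thm:exact} determines $\inf Q(C)$, but we have not determined when this infimum is attained.

\end{document}
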